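\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\val}{\mathrm{val}}

\title{\textbf{How Much Must a Clustering Oracle Remember?\\ Optimal Memory Below the Birthday Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering oracle inspects an $n$-vertex graph with $P$ probes, stores $S$ bits, and can then name the cluster of a given vertex with $T$ further probes. Known oracles with $T\ll\sqrt n$ have $P\approx S\approx n/T$. Whether this much memory is necessary has been known only for restricted algorithms. We answer the question for all oracles with near-optimal preprocessing cost $P=\widetilde O(n/T)$. For clusters of outer conductance $\epsilon\le c/\log n$, the optimal memory is $\widetilde\Theta\big(\frac nT\max\{\epsilon,\frac1T\}\big)$. For small constant $\epsilon$, the known trade-off is optimal up to a factor $n^{O(\epsilon)}$. Both lower bounds come from the inequality $SPT^2=\widetilde\Omega(\epsilon n^2)$, which holds for arbitrary encodings and adaptive probes, and which applies at polylogarithmic degree when $PT/n$ and $1/\epsilon$ are polylogarithmic. With unlimited preprocessing we prove $ST^{3/2}=\widetilde\Omega(\sqrt\epsilon\,n)$. We also show that lowering the exponent $3/2$ for $\epsilon\le c/\log n$ would break a long-standing barrier in data structure lower bounds.
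\end{abstract}

\section{Introduction}

Spectral clustering is a basic tool of unsupervised learning, but it processes the whole graph even when only a few labels are wanted. \emph{Clustering oracles} avoid this cost. They compute a short summary of the graph and then label vertices on demand \cite{Pen20,GKL21,SP23,KKW26,SZPH26}. The underlying principle is the birthday paradox: about $\sqrt n$ random walks from each of two vertices collide often if the vertices share a cluster \cite{GR11,CPS15}.

To answer in $T\ll\sqrt n$ steps, known oracles prepare one side of this collision test in advance. They run about $n/T$ walks and store every endpoint. The resulting curve $ST\approx n$ appears in the work of Gluch et al.\ \cite{GKL21}, of Kapralov, Kochetkova and Wrzos-Kaminska \cite{KKW26}, and of Shen, Zhu, Peng and Huang \cite{SZPH26}. The last paper proves that the curve is nearly optimal for a natural class of algorithms. This leaves open whether some other oracle could do the same work and remember much less.

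\subsection{Three Resources for Local Clustering}

We measure an oracle by its preprocessing probes $P$, its stored bits $S$, and its probes per query $T$. The summary may be any function of what preprocessing saw. A query may probe anywhere in the graph, so it can repeat part of the preprocessing instead of reading the outcome from memory.

This freedom matters. A pseudorandom walk can be replayed, so one stored vertex can stand for a whole walk. A walk stays in its cluster for about $1/\epsilon$ steps, where $\epsilon$ bounds the outer conductance of the clusters. We show that this saves a factor of about $\min\{T,1/\epsilon\}$ in memory, and that no oracle with the same preprocessing cost saves more.

\subsection{Main Results}

\begin{table}[h]
\centering
\caption{Memory needed for $C\log n\le T\le c\sqrt{n/\log n}$, with two clusters of constant inner conductance. Every oracle has $P=\Omega(n/T)$. Upper bounds hold at every degree. Lower bounds hold at the degrees specified in Theorem~\ref{thm:lower}.}
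\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
\textbf{Preprocessing} & \textbf{Outer conductance} & \textbf{Memory} & \textbf{Reference}\\
\midrule
$\widetilde O(n/T)$ & $\epsilon\le c/\log n$ & $\widetilde\Theta\big(\frac nT\max\{\epsilon,\frac1T\}\big)$ & Cor.~\ref{cor:opt}, Thm.~\ref{thm:upper}\\
$n^{1+O(\epsilon)}/T$ & small constant & $n^{1\pm O(\epsilon)}/T$ & Cor.~\ref{cor:opt}, \cite{GKL21}\\
\midrule
unlimited & $\epsilon\le1/T$ & $\widetilde\Theta(n/T^2)$ & Cor.~\ref{cor:unl}, Thm.~\ref{thm:upper}\\
unlimited & $\epsilon>1/T$ & $\widetilde\Omega(\sqrt\epsilon\,n/T^{3/2})$ & Cor.~\ref{cor:unl}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists our bounds. The first two rows determine the memory of oracles whose preprocessing cost is near the minimum. They show that $ST\approx n$ is the right curve in the two regimes usually studied, namely constant and inverse-logarithmic $\epsilon$. For polynomially small $\epsilon$, we improve the curve by a polynomial factor.

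The lower bound is the main technical contribution. Standard arguments for preprocessing replace $S$ stored bits by about $ST$ revealed edges and then show that a query meets none of them. They stop at $ST^2\approx n$. Beyond that point a query does meet explored edges. We prove that it fails to \emph{notice} these meetings.

The last row of the table is not known to be tight. Proposition~\ref{prop:barrier} shows that a better exponent would give a data structure lower bound of a kind not known for any explicit problem.

\subsection{Related Work}

Collision statistics were used to test expansion by Goldreich and Ron \cite{GR11}, and to test cluster structure in \cite{CPS15,CKK18}. For fixed $k$ and $\varphi$, small $\epsilon$, and $\delta\in(0,1/2]$, the oracle of \cite[Theorem~3]{GKL21} has query time $\widetilde O(n^{\delta+O(\epsilon)})$, with space and preprocessing time $\widetilde O(n^{1-\delta+O(\epsilon)})$. Later work improves the dependence on the number $k$ of clusters \cite{SP23,KKW26} and reaches memory below $\sqrt n$ with slower queries \cite{SZPH26}. Our hard graphs encode the noisy parity instances of Chiplunkar et al.\ \cite{CKK18}, who proved query lower bounds without preprocessing.

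Several of our tools come from cryptography. Storing only the ends of pseudorandom chains is due to Hellman \cite{Hel80}, and the curve $ST^2\approx n$ is familiar from discrete logarithms \cite{CK18}. We adapt chains to walks that leak between clusters. The standard arguments mentioned above are presampling \cite{Unr07,CDGS18} and reduction to many instances \cite{CGLQ20}. From the latter we take the device of guessing the stored string. The third row of Table~\ref{tab} is within the range of those methods, but the other lower bounds go past it.

Our central lemma hides a random set of edges, as in compression arguments \cite{DTT10} and cell sampling \cite{PTW10}. It then accounts separately for the information sent in each direction, as in lopsided set disjointness \cite{MNSW98,Pat11}. The barrier result follows the approach of Corrigan-Gibbs and Kogan to function inversion \cite{CK19}.

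\section{Preliminaries}

Graphs are undirected and $d$-regular, with $n$ vertices, and may have loops and parallel edges. A \emph{probe} $(v,i)$ returns the $i$th entry of the adjacency list of $v$. We write $e(A,B)$ for the number of edges between disjoint sets $A$ and $B$.

\subsection{Clustering Oracles}

\begin{definition}[Clustering]
A \emph{$(k,\varphi,\epsilon)$-clustering} is a partition of the vertex set $V$ into sets $C_1,\dots,C_k$ of size at least $n/(2k)$ such that $e(C_i,V\setminus C_i)\le\epsilon d|C_i|$, and $e(A,C_i\setminus A)\ge\varphi d|A|$ for all $A\subseteq C_i$ with $|A|\le|C_i|/2$.
\end{definition}

\begin{definition}[$(S,P,T)$-Oracle]
An \emph{$(S,P,T)$-oracle} consists of two algorithms that share a random string. Preprocessing makes at most $P$ probes and outputs $S$ bits. Given these bits and a vertex, the query algorithm makes at most $T$ probes and outputs an element of $\{1,\dots,k\}$. For every graph and every $(k,\varphi,\epsilon)$-clustering of it, with probability at least $2/3$, the outputs agree with the clustering on at least $9/10$ of the vertices, after renaming clusters.
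\end{definition}

Computation and shared randomness are free. We assume $S\ge\log n$ and $T\ge1$. The useful length of a walk is captured by
\[
L=\min\big\{T,\ \lceil 1000\,\epsilon^{-1}\ln n\rceil\big\},\qquad\text{with }L=T\text{ if }\epsilon=0 .
\]

\subsection{Planted Graphs \& Asymptotic Notation}

Throughout, $n$ is sufficiently large and $\log$ is to base two. A tilde hides powers of $\log n$. The letters $c$ and $C$ denote small and large positive constants.

\begin{definition}[Planted Graph]\label{def:planted}
Let $n=2m$, let $d$ be even, and let $U$ be a set of $m$ \emph{sites}. Each site has $d$ \emph{ports}. Choose independently a uniform perfect matching $\pi$ of the ports, uniform labels $y\in\{\pm1\}^U$, and for every edge $e$ of $\pi$ a \emph{noise} $\zeta_e\in\{\pm1\}$ that equals $-1$ with probability $\epsilon/1000$. An edge $e$ between sites $u$ and $u'$ has \emph{parity} $\zeta_e\,y(u)y(u')$.

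The planted graph has vertex set $U\times\{\pm1\}$. If the $i$th port of $u$ is matched to a port of $u'$ with parity $a$, then the $i$th neighbor of $(u,\sigma)$ is $(u',a\sigma)$. The \emph{side} of a vertex is $x(u,\sigma)=\sigma y(u)$.
\end{definition}

An edge joins opposite sides exactly when its noise is $-1$. If $d\ge200\ln n$, the sides form a $(2,1/20,\epsilon)$-clustering with probability at least $0.99$ (Lemma~\ref{lem:clusterable}).

\section{Lower Bounds}

We state one inequality linking the three resources, derive its two consequences, and then outline the proof.

\medskip\noindent\textbf{A Three-Way Trade-off.} The following theorem places no restriction on how the oracle works.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $n$ and $d$ be even, let $\epsilon\in[0,1]$ and $T\le c\sqrt{n/\log n}$, and suppose that
\begin{equation}\label{eq:degree}
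C\log n\cdot\min\big\{T,\ (1+PT/n)^2L\log^2n\big\}\ \le\ d\ \le\ n .
\end{equation}
Then every $(S,P,T)$-oracle for $(2,1/20,\epsilon)$-clusterings of $d$-regular graphs satisfies
\[
PT\ge cn\qquad\text{and}\qquad S\cdot\min\{P,ST\}\cdot T^2\ \ge\ \frac{c\,n^2}{L\log^2n}.
\]
\end{theorem}

Degree $CT\log n$ always suffices in \eqref{eq:degree}. Polylogarithmic degree suffices when $PT/n$ and $1/\epsilon$ are polylogarithmic.

\medskip\noindent\textbf{Near-Optimal Preprocessing.} Bounding the minimum by $P$ gives our main lower bound.

\begin{corollary}\label{cor:opt}
In the setting of Theorem~\ref{thm:lower}, an oracle with $P\le\alpha n/T$ has
\[
S=\Omega\Big(\frac{n}{\alpha T\log^3n}\,\max\{\epsilon,1/T\}\Big).
\]
\end{corollary}

For constant $\epsilon$, the oracle of \cite{GKL21} has $\alpha=n^{O(\epsilon)}$. Its memory is therefore within $n^{O(\epsilon)}$ of the best possible for its preprocessing and query costs.

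\medskip\noindent\textbf{Unlimited Preprocessing.} Bounding the minimum by $ST$ removes $P$.

\begin{corollary}\label{cor:unl}
In the setting of Theorem~\ref{thm:lower}, every oracle has $S=\Omega\big(n/(T^{3/2}L^{1/2}\log n)\big)$, even if preprocessing reads the entire graph.
\end{corollary}

This reveals a jump at the birthday bound. Take $\epsilon=c/\log n$. With $\widetilde O(\sqrt n)$ probes per query, it is enough to store one vertex per cluster and run the collision test from scratch. With $c\sqrt{n/\log n}$ probes, the summary must have $\widetilde\Omega(n^{1/4})$ bits.

\medskip\noindent\textbf{A Prediction Game.} We derive Theorem~\ref{thm:lower} from a game on the planted graph. In the game, probing a port returns its partner port and the parity of their edge. This reveals at least as much as an ordinary probe.

\begin{definition}[Winning Strategy]
An \emph{$(S,P,T)$-strategy} has two deterministic phases. Preprocessing makes at most $P$ probes and reads $y$ at no more than $\min\{S,P\}$ sites. It then aborts or outputs $S$ bits. Let $\ok$ be the event that it does not abort. The query phase receives these bits and a uniform vertex $s$, makes at most $T$ probes, and outputs a sign. The \emph{score} $\chi$ is this sign times $x(s)$. The strategy \emph{wins} if $\E[\one_{\ok}(\chi-1/3)]\ge2^{-S}$.
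\end{definition}

\begin{proposition}\label{prop:game}
There is an absolute constant $\eta>0$ with the following property. Let $S\ge\log n$, $T^2\log n\le\eta n$ and $200\ln n\le d\le n$, and put $t=PT/m$. No $(S,P,T)$-strategy wins if either
\begin{enumerate}
\item[(a)] $t\le\eta$, or
\item[(b)] $P\le ST$, \ $SPT^2L\log^2n\le\eta^4m^2$, \ and \ $t^2L\log^3n\le\eta^4d$.
\end{enumerate}
\end{proposition}

A search from $s$ runs into about $t$ sites that preprocessing discovered. We remove these meetings gradually, in $2L$ layers, and show that the score hardly changes. Once they are gone, noise erases the side of $s$.

To analyze one layer, hide each edge with probability $\gamma$ and make the other edges public. A query touches about $\gamma T$ hidden edges. Its requests for them carry only $O(\gamma T\log n)$ bits about the sites sampled in that layer. The summary carries only $S$ bits about the endpoints of the roughly $\gamma P$ hidden edges that preprocessing explored. If both amounts are small, the two sets of sites cannot be compared. Over all layers, the leading terms in the change of score are
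\[
\gamma\,tL\log^2n+\frac{ST}{\gamma n}.
\]
Balancing them gives the theorem. The proofs are in Appendices~\ref{app:reduction} and~\ref{app:game}.

\section{Upper Bounds: Recomputing Instead of Remembering}

In this section $k$ and $\varphi$ are fixed, and constants may depend on them. The graph and its degree are arbitrary.

\subsection{An Oracle with Optimal Memory}

A \emph{hop} is a lazy random walk of $\tau=\lceil40\varphi^{-2}\ln n\rceil$ steps. The shared random string fixes one independent hop from each vertex $v$; call its endpoint $F(v)$. A \emph{chain} from $v$ is a sequence $z_0,z_1,\dots$ in which $z_0$ is the endpoint of a new independent hop from $v$, and $z_{a+1}=F(z_a)$. The initial hops also use the shared string, so all chains can be replayed. Two chains that meet stay together afterward.

\begin{algorithm}[h]
\caption{Chain test for vertices $r$ and $s$, with parameters $\ell,N_1,N_2$}\label{alg}
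\begin{algorithmic}[1]
\State \textbf{Store:} run $N_1$ chains from $r$ and keep only the point $z_\ell$ of each.
\State \textbf{Search:} run $N_2$ chains from $s$, computing $z_0,\dots,z_{2\ell}$ for each.
\State \Return ``same cluster'' if and only if a computed point is stored.
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{claim:test}
Let $A\ge1$ be a constant, let $N_2\ell\le\sqrt n$, and set $N_1=\lceil An/(N_2\ell^2)\rceil$. For independent uniform vertices $r$ and $s$, Algorithm~\ref{alg} errs with probability
\[
O\big(e^{-A/2}+A\ell\tau\epsilon+A/N_2+(N_2\ell)^2/n\big)+o(1).
\]
\end{claim}

Many chains may leave their cluster. The proof only needs the few chains that meet to have stayed inside. Applying the test with a constant number of reference vertices gives an oracle.

\begin{theorem}\label{thm:upper}
For $\epsilon\le c/\log n$ and $C\log n\le T\le\sqrt n$, there is an $(S,P,T)$-oracle for $(k,\varphi,\epsilon)$-clusterings with
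\[
P=O\Big(\frac{n\log^2n}{T}\Big)\qquad\text{and}\qquad S=O\Big(\frac{n\log^3n}{T}\max\{\epsilon,1/T\}\Big).
\]
\end{theorem}

Both bounds match Theorem~\ref{thm:lower} up to logarithmic factors. The proofs are in Appendix~\ref{app:upper}.

\subsection{A Barrier for Unlimited Preprocessing}

In \emph{batch intersection}, the input is one long list and many short lists, with $M$ words of $O(\log M)$ bits in total. Question $i$ asks whether the $i$th short list meets the long one. A \emph{systematic data structure} keeps the input unchanged and adds $\rho$ bits that can be read for free. It answers each question by reading at most $w$ input words.

\begin{proposition}\label{prop:barrier}
Let $\epsilon\le c/\log n$ and $\log^2n\le T\le\sqrt n$. There are list lengths with $M=\Theta\big(n\sqrt{(\log n)/T}\big)$ such that any systematic data structure for batch intersection with $w\le T/(C\log n)$ gives an oracle with $T$ probes per query, unlimited preprocessing, and $S=O(\rho+\log n)$.
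\end{proposition}

The proof is in Appendix~\ref{app:barrier}. Suppose one could show that, for such $\epsilon$ and some $T=n^{\Omega(1)}$, every oracle needs $S\ge n/T^{3/2-\Omega(1)}$. Then batch intersection with $w=\lfloor T/(C\log n)\rfloor$ would need $\rho w\ge M^{1+\Omega(1)}$. To our knowledge, no such bound is known for any explicit problem with polynomially many questions; the known bounds stop at $\rho w=\widetilde\Omega(M)$ \cite{GM07,CK19}.

\section{Conclusion}

Below the birthday bound, an oracle with near-optimal preprocessing can compress its walks by about the length for which they stay in a cluster, and no further. When clusters leak at a constant or inverse-logarithmic rate, storing the endpoints of independent short walks is essentially optimal.

\medskip\noindent\textbf{Limitations.} We do not determine the optimal memory under unlimited preprocessing. For $\epsilon=c/\log n$ it lies between $n/T^{3/2}$ and $n/T$, up to logarithmic factors. Our lower bounds need the degree to grow as in \eqref{eq:degree}, so they do not exclude better oracles designed for constant degree. Our upper bound does not charge for its shared random string.

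\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:reduction}

\begin{lemma}\label{lem:clusterable}
If $d\ge200\ln n$, the sides of the planted graph form a $(2,1/20,\epsilon)$-clustering with probability at least $0.99$.
\end{lemma}

\begin{proof}
Each side induces a copy of the graph on $U$ formed by the edges of noise $+1$. By Markov's inequality, at most an $\epsilon$ fraction of the edges have noise $-1$, with probability at least $0.999$.

Fix $A\subseteq U$ with $1\le|A|\le m/2$. Expose the partners of $|A|d/2$ ports of $A$ in turn, each time choosing an unmatched port. At least $md/4$ ports outside $A$ remain unmatched throughout. Each exposed edge therefore leaves $A$ and has noise $+1$ with conditional probability at least $1/5$. By a Chernoff bound, fewer than $|A|d/20$ do so with probability at most $e^{-|A|d/80}\le n^{-2.5|A|}$. The sum over all $A$ is $o(1)$.
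\end{proof}

We turn an oracle into a winning strategy in two ways. The winning condition is linear, so we may use randomness and fix it afterward. Regard the two outputs of the oracle as signs. Their \emph{correlation} $\theta$ is the average over $s$ of $x(s)$ times the output on $s$. By Lemma~\ref{lem:clusterable}, $|\theta|\ge0.8$ with probability at least $0.66$.

\paragraph{Running the preprocessing.} Run it, and then run the query algorithm on a uniform vertex $s'$. Read $x(s')$ and store its product with the output. In the query phase, multiply the oracle's output by this bit. The strategy never aborts and has expected score $\E\theta^2\ge0.42$. It is a winning $(S+1,P+T,T)$-strategy.

\paragraph{Guessing the summary.} Choose a uniform $S$-bit string and a uniform sign by which to multiply all outputs. Let $\theta$ now denote the resulting correlation. Run the query algorithm on $K=200(S+6)$ independent uniform vertices, read their sides, and abort unless the empirical correlation is at least $0.7$.

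By Hoeffding's inequality, a deviation of $0.1$ in a given direction has probability at most $e^{-S-6}\le2^{-S}/400$. Hence $\Pr[\ok]\ge2^{-S-2}$ and $\Pr[\theta\le0.6\mid\ok]\le0.01$. It follows that $\E[\chi\mid\ok]\ge0.58$. This is a winning $(K,KT,T)$-strategy.

\paragraph{Applying Proposition~\ref{prop:game}.} Part (a), applied to the first strategy, gives $(P+T)T>\eta m$. Since $T^2=o(n)$, we get $PT\ge\eta n/4$ and $P\ge T$.

Now use the first strategy if $P\le ST$ and the second otherwise. In both cases its parameters satisfy $S'=O(S)$, $P'=O(\min\{P,ST\})$ and $P'\le S'T$. Suppose the second inequality of the theorem fails. For small $c$, this gives $S'P'T^2L\log^2n\le\eta^4m^2$. Put $t'=P'T/m$. Then $t'=O(PT/n)$, and $P'\le S'T$ implies $t'^2L\log^2n\le\eta^4T$. Whichever term attains the minimum in \eqref{eq:degree}, we obtain $t'^2L\log^3n\le\eta^4d$ for large $C$. This contradicts part (b). \qed

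\subsection{Proof of Proposition~\ref{prop:game}}\label{app:game}

Suppose a strategy wins. Then $\Pr[\ok]\ge2^{-S}$ and $\E[\chi\mid\ok]\ge1/3$. In this subsection, $\E$ is conditioned on $\ok$ and $\E_0$ is unconditioned. Implicit constants do not depend on $\eta$.

In case (b), the inequality $P\le ST$ gives
\begin{equation}\label{eq:t}
t^2L\log^2n\le\eta^4T\qquad\text{and}\qquad t\log n\le ST^2(\log n)/m\le S .
\end{equation}
In both cases $P/m=t/T\le\eta$. We may assume that neither phase probes a port it has itself already probed or received as an answer. We extend the query algorithm to arbitrary answer sequences, keeping this property and the bound $T$.

\paragraph{Clean ports.} Let $H$ be the graph on $U$ formed by the edges found in preprocessing. Direct each edge $e$ away from the probed port, and let $Z_e$ be the site at its head. A site is a \emph{clean root} if its component in $H$ is a tree directed away from it, and no label in that component was read. The tree may be a single site. A port is \emph{clean} if it belongs to a clean root and is not used by $H$. Let $\cC$ be the set of clean ports.

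At most $3P$ sites are touched or read, so $|\cC|\ge(m-3P)d\ge md/2$. A uniform clean port therefore belongs to any given site with probability at most $2/m$. The trees are disjoint, so the tree of a uniform clean port has, in expectation, at most $2$ sites and at most $2P/m$ edges.

For a port $q$, let $\mu(q)$ be the number of edges of $H$ whose head is the site of $q$. The next lemma says that these heads account for almost all ports outside $\cC$.

\begin{lemma}\label{lem:heads}
$\E\sum_q\big|\mu(q)-\one[q\notin\cC]\big|=O\big(dP^2/m+dS+P\big)$.
\end{lemma}

\begin{proof}
Call an edge a \emph{collision} if its head is its own tail or an endpoint of an earlier edge. Let $X$ count collisions. Each probe produces one with conditional probability at most $4P/m$, so $\E_0e^X\le e^{7P^2/m}$. Jensen's inequality and $\Pr[\ok]\ge2^{-S}$ give $\E X\le7P^2/m+S$.

The other edges form a forest directed away from its roots. A site that is not a head is a root of this forest. It is clean unless its tree contains an endpoint of a collision or a site whose label was read, which leaves at most $2X+S$ exceptions. Heads are never clean roots, and at most $X$ edges repeat a head. Finally, $H$ uses at most $P$ ports of clean roots. The sum is therefore at most $d(3X+S)+P$.
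\end{proof}

\paragraph{Hybrid experiments.} We keep preprocessing unchanged and alter the answers given to the query. Let $D=\lceil T/L\rceil$. For each \emph{rank} $1,\dots,2L$, create an ordered list of $D$ \emph{slots}. There are at most $4T$ of them. Each slot holds an independent noise and an independent port. The port is uniform over all ports if the slot is \emph{raw}, and uniform over $\cC$ if the slot is \emph{clean}.

One more clean slot, of rank $0$, is used at the start. The input $s$ consists of its site and a uniform sign. At any time, the \emph{rank of a site} is the least rank of a used clean slot whose tree contains that site. It is $\infty$ if there is no such slot.

Let $0\le h\le2L$, and let $J$ be a set of slots of rank $h$, with $J=\emptyset$ if $h=0$. In \emph{experiment $(h,J)$}, the slots in $J$ are raw, all other slots of rank at most $h$ are clean, and higher ranks are unavailable. A probe of a port at site $u$ is answered as follows.
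\begin{itemize}
\item Suppose that $H$ does not use the port, and that some unused slot has rank in $(\operatorname{rank}(u),h]$. Use the first such slot of least rank. If it holds noise $\zeta$ and a port of $u'$, return that port with parity $\zeta\,y(u)y(u')$.
\item Otherwise return the true partner and parity.
\end{itemize}
Let $\val(h,J)$ be the expected score. Experiment $(0,\emptyset)$ differs from the game only in the law of $s$, so
\begin{equation}\label{eq:start}
\val(0,\emptyset)\ge1/3-O(P/m).
\end{equation}
We next show that raw slots imitate the graph, and that the last experiment has almost no score.

\begin{lemma}\label{lem:next}
If $J$ contains all slots of rank $h+1$, then
\[
|\val(h,\emptyset)-\val(h+1,J)|=O\big(D(P+T)/(md)\big).
\]
\end{lemma}

\begin{proof}
Condition on $y$, on preprocessing, and on the clean slots. Outside $H$, the matching is uniform and the noises are independent. Expose them on demand in both experiments, and couple the runs while their answers agree.

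At most $D$ probes use a raw slot in the second experiment. In the first, each of them receives a uniform unexposed port. This differs from a uniform port by $O((P+T)/(md))$ in total variation. The two pools of unexposed ports differ in at most $2D$ ports. Each other probe can therefore be coupled with failure probability $O(D/(md))$. Summing these errors proves the lemma.
\end{proof}

\begin{lemma}\label{lem:end}
$|\val(2L,\emptyset)|=O(T^2/m)$.
\end{lemma}

\begin{proof}
Condition on everything preprocessing saw. Labels in distinct components of $H$ remain independent. On the tree of a clean root, the root label and the edge noises remain independent with their original laws. Indeed, each choice of them extends to exactly one labeling with the observed parities.

Grow a graph $\cT$, starting from the tree of the rank-$0$ slot. Whenever a probe at $u$ uses a slot, attach the tree of that slot by an edge from $u$ to its root. Stop at the first \emph{clash}, meaning either of the following events.
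\begin{enumerate}
\item[(i)] The tree being attached contains a site that already occurred in the run, including $u$ and the site of $s$.
\item[(ii)] A probe outside $H$ receives a true answer that lies in $\cT$.
\end{enumerate}
At each probe, (i) has probability at most $2(2T+1)/m$. Event (ii) has conditional probability at most $2|\cT|/m$, and $\E|\cT|\le2(4T+1)$. Thus a clash has probability $O(T^2/m)$. Until then, $\cT$ is a tree whose sites are exactly those of finite rank.

Suppose a probe outside $H$ at a site $u\in\cT$ receives a true answer. Let $0=r_0<\dots<r_a$ be the ranks of the slots on the path to $u$. By the rule for choosing slots, every other rank in $\{1,\dots,2L\}$ is full. Fewer than $T$ slots have been used, so fewer than $L$ ranks are full, and $L\le a<T$. Hence $u$ has depth at least $L$ in $\cT$, and no such probe occurs if $L=T$.

When a tree is attached, its labels have not yet affected the run. Its root label is uniform. The parity of the attaching edge is therefore a fair coin, independent of the past and of all noises. We may draw these parities first and define the labels from them. For $u\in\cT$, let $b(u)$ be $y(u)$ times the product of the parities on the path to $u$. Then $b(u)$ is the label at the root of $\cT$ times the product of the noises on that path.

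Generate $b$ by the usual copying description of a broadcast process \cite{EKPS00}. Each edge is \emph{open} with probability $\lambda=1-\epsilon/500$. A site copies its parent along an open edge and otherwise draws a fair sign. The run needs $b(u)$ only for a true answer outside $H$ at $u$. When that happens, inspect the edges upward from $u$ until reaching a closed edge or the root.

Let $\nu_j$ count the inspected edges between depths $j-1$ and $j$, and let $\nu_0$ indicate that the root label is inspected. All inspections start at depth at least $L$, and an edge is open with probability $\lambda$ when first inspected. Thus $\E\nu_{j-1}\le\lambda\E\nu_j$ for $1\le j\le L$, while $\nu_L\le T$. If $L<T$, this gives $\E\nu_0\le T\lambda^L\le T/n^2$. If $L=T$, then $\nu_0=0$. Given a run with no clash and $\nu_0=0$, the side $x(s)$ is uniform, so the expected score is zero.
\end{proof}

\paragraph{Cleaning one slot.} The following lemma is the heart of the proof. For $\gamma\in(0,1]$, define $\beta>0$ by $\beta^2=C_0\log n/(\gamma d)$, where $C_0$ is a large absolute constant.

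\begin{lemma}\label{lem:slot}
Assume $t\log n\le S$ and $\beta\le1/3$. For every $h$ and nonempty $J$, there is a slot $j\in J$ such that
\[
|\val(h,J)-\val(h,J\setminus\{j\})|=O\Big(\frac{P(1+\gamma T)\log n}{m|J|}+\frac{S+\gamma T\log n}{\gamma m}+\frac{P\beta^2}{m}+\frac{P^2}{m^2}\Big).
\]
\end{lemma}

\begin{proof}
Work in experiment $(h,J)$. Generate each clean slot by drawing a uniform \emph{proposal} port and, if it is not clean, replacing it by a uniform clean port. Let $Y=(Y_j)_{j\in J}$ be the raw ports. Let $\cW$ be all other randomness, including the graph. Then $\cW$ determines $\ok$ and is independent of $Y$.

\emph{Step 1: reduction to heads.} Put $f_j(q)=\E[\chi\mid\cW,Y_j=q]-\E[\chi\mid\cW]$, and let $\bar f_j(u)$ be its average over the ports of $u$. We have $|f_j|\le2$ and $\sum_qf_j(q)=0$. In this experiment, sites of rank $h$ are treated like sites of rank $\infty$. Cleaning slot $j$ therefore only changes the law of $Y_j$, and it changes the expected score by
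\[
\Delta_j=\E\Big[\frac1{|\cC|}\sum_{q\in\cC}f_j(q)\Big]=-\E\Big[\frac1{|\cC|}\sum_{q\notin\cC}f_j(q)\Big].
\]
Lemma~\ref{lem:heads} gives
\begin{equation}\label{eq:delta}
|\Delta_j|\le\frac2m\,\E\Big|\sum_{e\in H}\bar f_j(Z_e)\Big|+O\Big(\frac{P^2}{m^2}+\frac Sm+\frac P{md}\Big).
\end{equation}

\emph{Step 2: hiding edges.} Mark each edge of $\pi$ independently with probability $\gamma$. The marks do not affect the run. Let $R$ be the set of ports of marked edges, let $H_R$ be the set of marked edges of $H$, and put $N=|H_R|$. Call $R$ \emph{balanced} if every site has $(1\pm\beta)\gamma d$ ports in $R$. Given $\cW$, a Chernoff bound shows that this fails with probability at most $n^{-10}$. We use three random variables.
\begin{itemize}
\item The \emph{public data} $\Omega$ consist of $y$, $R$, all unmarked edges with their noises, all slot noises and proposals, and the sign of $s$.
\item The \emph{opening message} $B$ consists of the $S$ stored bits, the list of replaced proposals with their replacements, and the edges in the trees of all clean slots. It is determined by $\cW$.
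\item The \emph{transcript} $\Pi$ lists, in order, the query's probes in $R$ that receive true answers, together with those answers. It ends with $\chi$.
\end{itemize}
Let $N'$ be the number of probes in $\Pi$. Use prefix-free encodings with $O(\log n)$ bits per list entry, so that $|\Pi|=O((1+N')\log n)$. Each clean slot contributes $O(P/m)$ entries to $B$ in expectation. Hence
\begin{equation}\label{eq:length}
\E\big[|B|+|\Pi|\big]\le S+O\big((1+t+\gamma T)\log n\big)=O(S+\gamma T\log n).
\end{equation}

Given $\Omega$, $B$ and $Y$, one can simulate the query by asking only for true answers at ports in $R$. In particular, the listed trees determine all ranks, and they show which ports of a site of finite rank are used by $H$. Now fix $\cW$, $R$ and a transcript that can occur. The values of $Y$ that produce it are exactly those for which the simulation, given the listed answers, makes the listed requests and obtains the listed score. This set depends only on $(\Omega,B,\Pi)$. Consequently,
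\[
p_j(u)=m\Pr[\,Y_j\text{ is a port of }u\mid\cW,R,\Pi\,]
\]
is a function of $(\Omega,B,\Pi)$. For an arbitrary value of $(B,\Pi)$, define $p_j$ from the uniform law on the set just described. Put $p_j=1$ if that set is empty or the message is malformed.

Define $G_j=\sum_{e\in H_R}(1-p_j(Z_e))$. Since $\Pi$ determines $\chi$, we have
\[
\bar f_j(u)=\E[\chi\,(p_j(u)-1)\mid\cW,R].
\]
Also $\E[G_j\mid\cW,R]=0$, so the conditional mean of $|G_j|$ is twice that of its positive part $G_j^+$. Each edge of $H$ is marked with probability $\gamma$, and therefore
\begin{equation}\label{eq:mark}
\E\Big|\sum_{e\in H}\bar f_j(Z_e)\Big|\le\frac1\gamma\,\E\Big|\sum_{e\in H_R}\bar f_j(Z_e)\Big|\le\frac2\gamma\,\E[\one_{\rm bal}\,G_j^+]+\frac{2P}{\gamma n^{10}} .
\end{equation}

\emph{Step 3: the transcript says little about some slot.} Let $\psi(z)=z\ln z-z+1$. For a density $p$ on $U$, put $\KL(p)=\frac1m\sum_u\psi(p(u))$, its relative entropy from uniform. The $Y_j$ are independent and uniform given $(\cW,R)$. Their mutual informations with $\Pi$ thus sum to at most the entropy of $\Pi$, which gives
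\[
\sum_{j\in J}\E[\KL(p_j)\mid\cW,R]\le\E\big[|\Pi|\bigm|\cW,R\big].
\]
Given $(\cW,Y)$, the variables $N$ and $N'$ count marks in fixed sets of at most $P$ and $T$ edges. Hence $\E[N(1+N')]\le2\gamma P+\gamma^2PT$. We can therefore fix $j\in J$ with
\begin{equation}\label{eq:alice}
\E[N\,\KL(p_j)]=O\big(\gamma P(1+\gamma T)\log n/|J|\big).
\end{equation}

\emph{Step 4: the messages say little about the marked heads.} Let $g(z)=e^{1-z}-1$. For $z\ge0$,
\[
g(z)+z-1\le\psi(z)\qquad\text{and}\qquad g(z)^2=O(\psi(z)).
\]
In the first inequality, both sides vanish with their first derivatives at $1$, and their second derivatives satisfy $e^{1-z}\le1/z$. The second holds because $g^2/\psi$ extends continuously to $[0,\infty)$ and tends to zero at infinity.

Drop the conditioning on $\ok$ for now. Fix $\Omega$ with $R$ balanced, and fix any density $p$. Every site holds a fraction $(1\pm3\beta)/m$ of $R$. Since $3\beta|g|\le g^2+3\beta^2$ and $p$ has mean one, the average of $g(p(u))$ over the ports in $R$ is at most $O(\KL(p)+\beta^2)$. Deleting up to $2P$ ports changes this average by $O(P/|R|)=O(\beta^2)$, because $g$ is bounded.

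Given $\Omega$, the matching on $R$ is uniform. Whenever preprocessing probes a port in $R$, its partner is uniform among the other unexposed ports of $R$. For an absolute constant $C_1$, the head $Z$ of that edge therefore satisfies
\[
\E_0\big[e^{1-p(Z)}\bigm|\Omega,\text{ earlier probes}\big]\le\exp\big(C_1(\KL(p)+\beta^2)\big).
\]
Define
\[
\Gamma(p)=\one_{\rm bal}\Big(\sum_{e\in H_R}(1-p(Z_e))-C_1N(\KL(p)+\beta^2)\Big).
\]
Applying the last inequality probe by probe gives $\E_0[e^{\Gamma(p)}\mid\Omega]\le1$, and so $\E_0[e^{\Gamma(p)^+}\mid\Omega]\le2$.

The actual density $p_j$ is selected by $(B,\Pi)$. Summing over all possible values of this pair and using Kraft's inequality,
\[
\E_0\big[\one_{\ok}\,2^{-|B|-|\Pi|}\,e^{\Gamma(p_j)^+}\big]\le2 .
\]
Condition on $\ok$ again. Jensen's inequality gives $\E\,\Gamma(p_j)^+\le\E[|B|+|\Pi|]+S+1$. With \eqref{eq:length} and \eqref{eq:alice}, we conclude that
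\[
\E[\one_{\rm bal}\,G_j^+]=O\Big(\frac{\gamma P(1+\gamma T)\log n}{|J|}+\gamma P\beta^2+S+\gamma T\log n\Big).
\]
Substituting into \eqref{eq:mark} and then \eqref{eq:delta}, and using $1/d\le\beta^2$, proves the lemma.
\end{proof}

\paragraph{Summing the changes.} Pass from experiment $(0,\emptyset)$ to $(2L,\emptyset)$ by adding each rank as raw slots and then cleaning them one at a time. By Lemma~\ref{lem:next}, adding the ranks changes the score by $O((t+T^2/m)/d)$ in total. By \eqref{eq:start} and Lemma~\ref{lem:end}, the score falls by at least $1/3-O(\eta)$ overall.

If $t\le\eta$, use the fact that a raw port and a clean port differ by at most $3P/m$ in total variation. Cleaning all slots changes the score by $O(t)$, so the total change is $O(\eta)$.

Otherwise $t>\eta$ and (b) holds. Set $\gamma=\eta^2/(tL\log^2n)$, which is less than one. The degree condition gives $t\beta^2\le C_0\eta^2$, so $\beta^2\le C_0\eta\le1/9$ for small $\eta$. It also gives $t/d\le\eta^3$. Clean the slots in the order supplied by Lemma~\ref{lem:slot}. There are $2L$ ranks and at most $4T$ slots, and $\sum_{i\le D}1/i=O(\log n)$. Cleaning thus changes the score by
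\[
O\Big(\frac{tL\log^2n}{T}+\gamma\,tL\log^2n+\frac{ST}{\gamma m}+\frac{T^2\log n}{m}+t\beta^2+\frac{t^2}{T}\Big).
\]
By (b) and \eqref{eq:t}, these six terms are at most $\eta^3$, $\eta^2$, $\eta^2$, $2\eta$, $C_0\eta^2$ and $\eta^4$. The total change is again $O(\eta)$. In both cases we reach a contradiction for small enough $\eta$. \qed

\subsection{Proofs of Claim~\ref{claim:test} and Theorem~\ref{thm:upper}}\label{app:upper}

A \emph{confined} walk uses the same random choices as a lazy walk, but stays put whenever a step would leave its cluster. On $C_i$ this is a symmetric lazy chain of conductance at least $\varphi/2$. A lazy reversible chain of conductance $\Phi$ has nonnegative eigenvalues and spectral gap at least $\Phi^2/2$ \cite{SJ89}. The endpoint of a confined hop is therefore within $n^{-4}$ of uniform on $C_i$ in total variation. A walk started uniformly in $V$, or a confined walk started uniformly in $C_i$, attempts to leave its cluster with probability at most $\tau\epsilon$ per hop.

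We also use the following coupling, for ordinary or confined hops. Expose $F$ on demand along one chain and then along another. The first chain agrees with a random walk until it repeats a point, after which it finds no new points. The second agrees with an independent walk until it repeats a point or meets the first. Thus, if the chains meet, the walks meet too, with the same random choices up to that meeting.

\begin{proof}[Proof of Claim~\ref{claim:test}]
Note that $An\le N_1N_2\ell^2\le2An$.

\emph{False positives.} Let $(X_a)$ and $(X'_b)$ be the hop endpoints of independent walks from $r$ and $s$, indexed from zero. All these points are uniform in $V$. If $X_a=X'_b$ while $r$ and $s$ lie in different clusters, then one walk has left its cluster. The other walk's endpoint is uniform and independent of it, so this has probability at most $(a+b+2)\tau\epsilon/n$. Summing over $a\le\ell$, $b\le2\ell$ and all pairs of chains gives $O(A\ell\tau\epsilon)$.

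\emph{False negatives.} Condition on $r,s\in C_i$. Call $z_0,\dots,z_{\ell-1}$ the \emph{body} of a chain. If a body from $s$ meets a body from $r$, the test accepts.

First consider confined chains. At a total variation cost of $o(1)$, treat all their new hops as uniform in $C_i$. A body from $r$ meets itself or an earlier body with probability at most $N_1\ell^2/|C_i|=O(A/N_2)$. By Markov's inequality, these bodies cover at least $N_1\ell/2$ vertices except with probability $O(A/N_2)$. Points from $s$ are then uniform until one repeats or hits this set. The probability of no hit is at most
\[
\Big(1-\frac{N_1\ell}{2n}\Big)^{N_2\ell}+\frac{(N_2\ell)^2}{|C_i|}\le e^{-A/2}+O\big((N_2\ell)^2/n\big).
\]
If two confined bodies meet, so do the true ones, unless one of them attempted to leave $C_i$ before the meeting. For independent confined walks, such an attempt together with $X_a=X'_b$ has probability at most $(a+b+2)\tau\epsilon/|C_i|$. The coupling and a union bound again give $O(A\ell\tau\epsilon)$.
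\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Draw $K$ independent uniform \emph{anchors}, where the constant $K$ is large enough that they hit all clusters with probability at least $0.9$. Let $\xi=1/(100K^2)$. Choose a large constant $A$ and then a small constant $b$, and set
\[
\ell=\lfloor b\min\{T,1/\epsilon\}/\tau\rfloor,\qquad N_2=\lfloor T/(3\ell\tau)\rfloor .
\]
The assumptions on $T$ and $\epsilon$ ensure $\ell\ge1$. We have $\ell\tau\epsilon\le b$, $N_2\ge1/(4b)$ and $(N_2\ell)^2/n\le\tau^{-2}$. By Claim~\ref{claim:test}, each test errs with probability at most $\xi$.

Preprocessing stores the chain ends of every anchor. It declares an anchor a \emph{leader} if the tests against all earlier anchors reject it, and it numbers the first $k$ leaders. A query runs its chains once and returns the number of the first leader that accepts it, or $1$ if none does.

With probability at least $0.9-K^2\xi$, there is exactly one leader per cluster. The expected fraction of vertices on which some test errs is at most $K\xi\le0.01$. This fraction exceeds $0.1$ with probability at most $0.1$, so the oracle succeeds with probability above $2/3$.

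A query makes at most $N_2(2\ell+1)\tau\le T$ probes. Since $N_1=O(n\tau/(T\ell))$, the costs $P=O(N_1\ell\tau+T)$ and $S=O(N_1\log n)$ are as stated.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}

Let $N=\lfloor T/(2\tau)\rfloor$. Use the shared string to choose $Q=\lceil A_0n/N\rceil$ independent uniform \emph{hubs}, where $A_0$ is a large constant. Choose anchors and leaders as above, now with $\ell=1$ and $N_2=\lceil\sqrt N\rceil$. By Claim~\ref{claim:test}, the test error $\xi$ can be made an arbitrarily small constant.

For each anchor, form an instance of batch intersection. Its long list holds the anchor's $N_1$ chain ends. It has one short list per hub, holding the $3N_2$ points that the test computes from that hub. The total length is $M=N_1+3QN_2=\Theta(n/\sqrt N)$. Store only the extra bits of the $K$ data structures and the set of leaders. Any input word can be recomputed with at most $3\tau$ probes.

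A query makes $N$ independent hops from $s$ and takes the first hub on which one lands. It classifies that hub using the data structures. This costs at most $N\tau+3K\tau w\le T$ probes.

Let $s$ be uniform. In expectation, at most $N\tau\epsilon$ hops differ from their confined versions, and $o(N)$ confined hops repeat an endpoint. Hence there are at least $N/2$ distinct endpoints except with probability $O(\tau\epsilon)+o(1)$. These all miss the hubs with probability at most $e^{-A_0/2}$.

Each endpoint is uniform in $V$ and independent of the hubs and their tests. Consider the event that some hop lands on a hub after leaving its cluster, or lands on a hub with an erroneous test. By a union bound, it has probability at most $NQ(\tau\epsilon+K\xi)/n\le2A_0(\tau\epsilon+K\xi)$. Choose $A_0$ large, then $\xi$ small, then $c$ small, so that these errors sum to at most $0.01$. The argument ends as in Theorem~\ref{thm:upper}. \qed

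\section{Future Directions}

The most immediate question is whether Corollary~\ref{cor:opt} holds at constant degree. Our proof needs every site to have many marked ports, so that the public edges do not reveal where the hidden ones end. A second question is whether extra preprocessing can reduce memory at all when $\epsilon=c/\log n$. By Proposition~\ref{prop:barrier}, a sufficiently good systematic data structure for batch intersection would show that it can.

\end{document}
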